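# Compressed Dictionary Learning with Optimal Embedding Dimension and a Dimension-Free Convergence Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Iterative compressed-Thresholding and K-Means (IcTKM) algorithm learns a dictionary of $K$ atoms from $S$-sparse signals, selecting the atoms for each signal from an $m$-dimensional random embedding. Schnass and Teixeira proved convergence with $m=O(S\log^4S\log^3K)$, from a radius of order $1/\sqrt{\max\{S,\log K\}}$. We improve both bounds without changing the algorithm. The dimension $m=O(S\log K)$ suffices for Gaussian embeddings, and also for subsampled Fourier embeddings once $S\ge\log^3K$. For $S\le K^{1-\gamma}$ with fixed $\gamma>0$, the convergence radius is a constant, with no condition on the coherence or operator norm of the initial dictionary. This appears to be new even without compression. We also admit coherence of order $1/\log K$ and remove a logarithm from the leading term of the sample size. Two lower bounds complete the result. Below order $S\log(K/S)$ embedding dimensions, the sample size must grow by a power of $K/S$. From initial distance $\varepsilon_0$, the algorithm can need order $S\varepsilon_0^2$ iterations, which matches our upper bound.

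## 1 Introduction

A class of signals $y\in\mathbb R^d$ is sparse in a dictionary $\Phi=(\phi_1,\dots,\phi_K)$ if each signal is close to a combination of $S\ll d$ of the unit vectors $\phi_k$, called atoms. Dictionary learning asks to find $\Phi$ from training signals alone. Practical methods alternate between selecting atoms for each signal and updating the atoms. In high dimensions the selection is expensive, because it compares every signal with every atom.

Schnass and Teixeira [17] reduced this cost for the Iterative Thresholding and K-residual-Means (ITKrM) algorithm of [16]. Their algorithm, IcTKM, makes the comparisons after a random embedding into dimension $m$. They proved local convergence for $m=O(S\log^4S\log^3K)$. Their proof needs a Johnson–Lindenstrauss embedding with distortion $\delta\approx(S\log K)^{-1/2}$. Even the optimal Johnson–Lindenstrauss dimension $\delta^{-2}\log K$ [9] would therefore give only $m=O(S\log^2K)$.

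The convergence radius in [16, 17] is of order $1/\sqrt{\max\{S,\log K\}}$. Beyond distance $1/\sqrt S$, the subdictionaries onto which the algorithm projects may be ill conditioned. Pali and Schnass [11] showed that one iteration of ITKrM contracts up to distance $1/\sqrt{\log K}$ if the current dictionary is incoherent and has small operator norm. It contracts further out if the cross-Gram matrix is also diagonally dominant. They left convergence open, since these properties were not known to pass to the next iterate.

Local results for other alternating algorithms are given in [1, 3, 15, 16]. For unstructured perturbations their radii are at most of order $1/\sqrt{\log K}$, while [15] also covers distant initializations with the structure just described. There are also global methods, for instance [5, 10], which use different algorithms and no compression.

**Main Contribution.** The table compares our theorem with the main theorem of [17], up to constants. It assumes $\|\Phi\|=O(1)$, $K\asymp d$, signal-to-noise ratio one, and a target error $K^{-O(1)}\le\tilde\varepsilon\le1/\sqrt S$. The initial distance is $\varepsilon_0$.

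| | [17] | this paper |
|---|---|---|
| $m$, Fourier or cosine | $S\log^4S\log^3K$ | $S\log K+\min\{S,\log K\}\log^3K$ |
| $m$, Gaussian | not treated | $S\log K$ |
| radius | $1/\sqrt{\max\{S,\log K\}}$ | constant if $S\le K^{1-\gamma}$; always at least $1/\sqrt{\log K}$ |
| coherence | $1/\sqrt{S\log K}$ | $1/\sqrt{\min\{S,\log K\}\log K}$ |
| signals per iteration | $K\tilde\varepsilon^{-2}\log K$ | $K\tilde\varepsilon^{-2}+(1+S\varepsilon_0^2)K\log K$ |
| iterations | $\log(1/\tilde\varepsilon)$ | $S\varepsilon_0^2+\log(1/\tilde\varepsilon)$ |

Inside the radius of [17] we have $S\varepsilon_0^2=O(1)$, so the terms involving $\varepsilon_0$ cost nothing there. We prove that the term $S\varepsilon_0^2$ in the number of iterations is necessary. We also prove that order $S\log(K/S)$ embedding dimensions are necessary unless the sample size grows by a power of $K/S$.

The main new tool is a weighted lower bound for random subdictionaries of an arbitrarily perturbed dictionary (Lemma B.3). It remains valid when these subdictionaries are ill conditioned.

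**Outline.** Section 2 sets up the model. Section 3 describes the algorithm and states the convergence theorem in simplified form. Section 4 gives the lower bounds, and Section 5 lists the remaining questions. The exact theorem and all proofs are in the appendices.

## 2 Notation and Signal Model

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\mathbb I$ for the identity. The matrix $A_I$ consists of the columns of $A$ indexed by $I$. The orthogonal projection onto the column span of $A$ is $P(A)$, and $Q(A)=\mathbb I-P(A)$.

The generating dictionary $\Phi\in\mathbb R^{d\times K}$ has unit-norm columns, coherence $\mu=\max_{j\ne k}|\langle\phi_j,\phi_k\rangle|$ and $\|\Phi\|^2\le B$. In particular $B\ge\max\{1,K/d\}$. As in [17], the signals are independent copies of
$$y=\frac{\Phi x+r}{\sqrt{1+\|r\|^2}},\qquad x(k)=\sigma(k)\,c(\pi(k)).\tag{1}$$
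Here $\sigma$ is a uniform sign sequence, $\pi$ a uniform permutation, $c$ a random non-negative, non-increasing sequence of unit norm, and $r\sim\mathcal N(0,\rho^2\mathbb I)$. All four are independent. We assume that almost surely
$$c(1)\le\frac D{\sqrt S},\qquad c(S)-c(S+1)\ge\frac1{D\sqrt S},\qquad\sum_{i>S}c(i)^2\le\tau^2.\tag{2}$$
The generating support is $I=\pi^{-1}(\{1,\dots,S\})$. The main theorem of [17] concerns *flat* coefficients, where $c(i)=1/\sqrt S$ for $i\le S$, so that $D=1$ and $\tau=0$.

For a second dictionary $\Psi$, labelled to match $\Phi$, set
$$\operatorname{dist}(\Psi,\Phi)=\max_k\min_\pm\|\psi_k\pm\phi_k\|,\qquad\omega_k=\|Q(\psi_k)\phi_k\|,\qquad\omega(\Psi)=\max_k\omega_k.$$
The algorithm commutes with sign changes of atoms, so we may assume $\langle\psi_k,\phi_k\rangle\ge0$. Then $\omega_k\le\|\psi_k-\phi_k\|\le\sqrt2\,\omega_k$.

## 3 Dictionary Learning via IcTKM

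### 3.1 The Embeddings

A *Fourier embedding* is a matrix $\Gamma=\sqrt{d/m}\,RU\Pi$. Here $\Pi$ is a diagonal matrix of random signs, $U$ is the unitary discrete Fourier or cosine matrix, and $R$ selects $m\le d$ distinct rows uniformly at random. These are the embeddings in the main theorem of [17]. A *Gaussian embedding* is an $m\times d$ matrix with independent $\mathcal N(0,1/m)$ entries.

### 3.2 The Algorithm and its Computational Complexity

**Algorithm (IcTKM, one iteration [17]).** Given $\Psi$, draw a new embedding $\Gamma$ and new signals $y_1,\dots,y_N$.

1. Let $\hat I_n$ index the $S$ largest values of $|\langle\Gamma\psi_k,\Gamma y_n\rangle|$, with ties broken by index.
2. For every $k$ compute
$$\bar\psi_k=\sum_{n:\,k\in\hat I_n}\operatorname{sign}(\langle\psi_k,y_n\rangle)\,\big[Q(\Psi_{\hat I_n})+P(\psi_k)\big]y_n.$$
3. Output the dictionary $\Psi^+$ with atoms $\bar\psi_k/\|\bar\psi_k\|$.

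A Fourier embedding with $m=d$ is unitary, and the algorithm is then ITKrM. Embedding a signal costs $O(d\log d)$ in the Fourier case and $O(md)$ in the Gaussian case. The inner products in step 1 cost $O(mK)$ per signal, instead of $O(dK)$. Step 2 does not involve $\Gamma$.

### 3.3 Convergence Analysis

We first state the result for flat coefficients. Theorem A.1 covers the model (2), general $B$ and $\rho$, and smaller target errors.

**Theorem 3.1.** *Let $B=O(1)$, $K\asymp d$, $\rho^2\le1/d$ and $\tilde\varepsilon,\eta\ge K^{-O(1)}$, and let the coefficients be flat. With suitable implicit constants, assume*
$$S\lesssim\frac d{\log K},\qquad\mu\lesssim\frac1{\log K},\qquad\tilde\varepsilon\le\varepsilon_0\lesssim\sqrt{\frac{\log\big(K/(S\log K)\big)}{\log K}}.$$
*Use Gaussian embeddings with $m\gtrsim S\log K$, or Fourier embeddings with*
$$m\gtrsim S\log K+\min\{S,\log K\}\log^3K,$$
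*and batches of size*
$$N\gtrsim K\big[(1+S\varepsilon_0^2)\log K+d\rho^2(S+\tilde\varepsilon^{-2})\big].$$
*Start from any $\Psi$ with $\operatorname{dist}(\Psi,\Phi)\le\varepsilon_0$. After $L\gtrsim S\varepsilon_0^2+\log(1/\tilde\varepsilon)$ iterations, the output of IcTKM is within distance $\tilde\varepsilon$ of $\Phi$, except with probability $L\eta$.*

For $S\le K^{1-\gamma}$ and large $K$, the radius is at least a constant multiple of $\sqrt\gamma$. With a Gaussian embedding, or with a Fourier embedding and $S\ge\log^3K$, atom selection costs $O(SK\log K)$ per signal.

*Proof sketch.* The error in a compressed inner product is a sum over the random support. Its variance is governed by the average of the squared pairwise distortions, which is $O(1/m)$. The largest distortion then only needs to be of order $1/\log K$. Random supports were used in this way for uncompressed thresholding in [3, 14].

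When thresholding succeeds, the update reduces $\omega_k^2$ by a constant multiple of the average of $\|Q(\Psi_I)\phi_k\|^2$ over supports containing $k$. We show that this average is at least of order $\omega_k^2/(1+S\varepsilon^2)$ for every $\Psi$ at distance $\varepsilon\le\varepsilon_0$. The proof gives large weights to atoms towards which many other atoms are perturbed, and shows that $\Psi_I$ is bounded below in the resulting weighted norm. Since the estimate depends on $\Psi$ only through its distance to $\Phi$, it can be iterated. ∎

## 4 Lower Bounds

At signal-to-noise ratio one and for small $\tilde\varepsilon$, Theorem 3.1 uses $N\asymp K/\tilde\varepsilon^2$ signals per iteration. The next result shows that this is impossible with a substantially smaller embedding.

**Theorem 4.1.** *There is an absolute constant $C_1$ with the following property. Let the coefficients be flat, $\rho^2=1/d$ and $K\ge3S$. Put $M=S\log(K/S)$ and assume $C_1\log^2(dK)\le M\le d/4$. Use a Fourier or Gaussian embedding with $m\le M/32$, and let $N\le e^{d/C_1}$. Then for every $\Phi$ and every input $\Psi$, with probability at least $1/2$, either some $\bar\psi_k$ is zero or*
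$$\operatorname{dist}(\Psi^+,\Psi)\ge\frac1{C_1B}\min\Big\{1,\Big(\frac KS\Big)^{1/12}\sqrt{\frac KN}\Big\}.$$
*For Gaussian embeddings, the lower bound on $M$ can be relaxed to $C_1\log(dK)$.*

Thus, for $B=O(1)$ and small $\tilde\varepsilon\ge K^{-O(1)}$, keeping two consecutive iterates within $\tilde\varepsilon$ of $\Phi$ requires $N\gtrsim(K/S)^{1/6}K/\tilde\varepsilon^2$. If $S\le K^{1-\gamma}$, this is a polynomial loss and $M\asymp S\log K$. In this sense the embedding dimension $S\log K$ is optimal.

The slow initial phase is present even without noise, compression or coherence.

**Proposition 4.2.** *Let $K\ge8S^2$, $d=K+1$ and $\Phi=(e_1,\dots,e_K)$, where $e_j$ are the standard basis vectors. Take flat coefficients, $\rho=0$ and a Fourier embedding with $m=d$. For $0<\varepsilon_0\le1/2$, start from $\psi_k\propto e_k+\varepsilon_0e_{K+1}$, so that $\operatorname{dist}(\Psi,\Phi)\le\varepsilon_0$. With probability tending to one as $N\to\infty$, each of the first $\lfloor S\varepsilon_0^2/12\rfloor$ iterates is at distance at least $\varepsilon_0/3$ from $\Phi$.*

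The radius $1/\sqrt S$ in [16, 17] therefore cannot be enlarged if one asks for contraction at a constant rate. By Theorem 3.1, convergence itself extends much further.

## 5 Conclusions

For $S\le K^{1-\gamma}$, IcTKM converges from a constant radius with an embedding dimension of the optimal order $S\log K$. Its initial phase lasts $\Theta(S\varepsilon_0^2)$ iterations in the worst case. Taking $m=d$ gives the same radius for ITKrM.

Several questions remain. For Fourier embeddings and $S\ll\log^3K$, our bound on $m$ exceeds $S\log K$. For $S=K^{1-o(1)}$ our radius tends to zero, and we do not know whether it must. Finally, we have not treated the subgaussian noise and circulant embeddings discussed in the appendices of [17].

## Appendix A: Exact Statement and Proof of Theorem 3.1

For $\eta,\tilde\varepsilon\in(0,1/2]$ define
$$\lambda=\log\frac{dK}\eta,\qquad\ell=\lambda+\log\frac1{\tilde\varepsilon},\qquad\Lambda=\log\frac K{BS\log K}.$$

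**Theorem A.1.** *For every $D\ge1$ there is a constant $C_0$ with the following property. Let the signals follow (1) and (2), and assume*
$$S\Big(\frac BK+\rho^2\Big)\le\frac1{C_0\ell},\qquad\mu^2\le\frac1{C_0\ell\min\{S,\ell\}},\qquad\tilde\varepsilon^2\le\varepsilon_0^2\le\frac\Lambda{C_0B\lambda}.\tag{3}$$
*Use a Fourier embedding with $m=d$, or an embedding with*
$$m\ge\begin{cases}C_0\ell\,\big[dS(B/K+\rho^2)+\min\{S,\ell\}\lambda^2\big]&\text{(Fourier)},\\ C_0\ell S(B+d\rho^2)&\text{(Gaussian)}.\end{cases}\tag{4}$$
*Let*
$$N\ge C_0K\big[(1+S\varepsilon_0^2)\lambda+(S+\tilde\varepsilon^{-2})(\tau^2\lambda+d\rho^2)\big].\tag{5}$$
*If $\operatorname{dist}(\Psi,\Phi)\le\varepsilon_0$ and $L\ge C_0\big(S\varepsilon_0^2+\log(1/\tilde\varepsilon)\big)$, then the $L$-th iterate of IcTKM is within distance $\tilde\varepsilon$ of $\Phi$, except with probability $L\eta$.*

In Appendices A and B, the letter $C$ denotes constants that may depend on $D$ but not on $C_0$. We choose $C_0$ last, sufficiently large. Assumption (3) implies
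$$\min\{d,K\}\ge K/B\ge C_0S\ell,\qquad\rho\le1,\qquad\log C_0\le\Lambda\le\log(K/S),\qquad\varepsilon_0^2\le1/C_0.\tag{6}$$

Call a signal *regular* if $d\rho^2/2\le\|r\|^2\le2d\rho^2$. Call it *good* if it is regular, $\hat I=I$, and $\operatorname{sign}\langle\psi_k,y\rangle=\sigma(k)$ for all $k\in I$. Otherwise call it *bad*.

*Proof of Theorem A.1.* Let $\omega(\Psi)\le\varepsilon$, where $\tilde\varepsilon/2\le\varepsilon\le\varepsilon_0$. We first show that, except with probability $\eta$,
$$\omega(\Psi^+)^2\le\varepsilon^2-\kappa\beta,\qquad\beta:=\frac{\varepsilon^2}{1+S\varepsilon^2},\tag{7}$$
where $\kappa>0$ depends only on $D$.

*Step 1: the oracle update.* Fix $k$. Let $\mathcal N$ be the set of indices of regular signals with $k\in I_n$. All sums over $n$ in this proof run over $\mathcal N$. Put $Q_n=Q(\Psi_{I_n})$ and
$$u=\sum_n\sigma_n(k)\,[Q_n+P(\psi_k)]y_n.$$

We apply Chernoff's inequality twice, using (5). Except with probability $e^{-2\lambda}$, we have $|\mathcal N|\ge NS/(4K)$, and at least a quarter of the supports $I_n$, $n\in\mathcal N$, satisfy the inequality in Lemma B.4. For the second claim, note that given $\mathcal N$ these supports are independent and uniform among those containing $k$. We now condition on all $c_n$, $\pi_n$ and $\|r_n\|$, and assume that both properties hold.

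Define
$$\gamma_n=(1+\|r_n\|^2)^{-1/2},\qquad T=\sum_n\gamma_n|x_n(k)|,\qquad b_n=\frac{\gamma_n}T,\qquad\nu_n=b_n|x_n(k)|.$$
The weights $\nu_n$ sum to one. By (2) and regularity, each is within a factor $C$ of $1/|\mathcal N|$. Moreover,
$$b_n^2\le C\nu_n\frac KN,\qquad T\ge\frac{N\sqrt S}{CK\sqrt d}.\tag{8}$$

Write $\phi_k=\alpha\psi_k+z$ with $z\perp\psi_k$. Then $\|z\|=\omega_k$, $\alpha\ge0.9$ and $Q_n\phi_k=Q_nz$. With $\zeta_n=\sigma_n(k)\big(\sum_{j\ne k}x_n(j)\phi_j+r_n\big)$ we obtain
$$\frac uT=(\alpha+a)\psi_k+\bar Qz+\xi,$$
where
$$\bar Q=\sum_n\nu_nQ_n,\qquad a=\sum_nb_n\langle\psi_k,\zeta_n\rangle,\qquad\xi=\sum_nb_nQ_n\zeta_n.$$
Since a quarter of the supports satisfy the inequality in Lemma B.4, there is $\kappa=\kappa(D)\in(0,1/8]$ with
$$q:=\langle z,\bar Qz\rangle=\sum_n\nu_n\|Q_nz\|^2\ge\frac{8\kappa\,\omega_k^2}{1+S\varepsilon^2}.\tag{9}$$
Also $\|\bar Qz\|^2\le q$, because $0\preceq\bar Q\preceq\mathbb I$.

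*Step 2: fluctuations.* Under our conditioning, the signs $\sigma_n(k)\sigma_n(j)$, $j\neq k$, and the vectors $\sigma_n(k)r_n$ are independent. The vectors are uniform on spheres of radius at most $\sqrt{2d}\,\rho$, so $\mathbb Ee^{\langle v,\sigma_n(k)r_n\rangle}\le e^{\rho^2\|v\|^2}$. For fixed vectors $v_n$, the subgaussian tail bound and (8) give, except with probability $e^{-2\lambda}$,
$$\Big|\sum_nb_n\langle v_n,\zeta_n\rangle\Big|^2\le\frac{CK\lambda}N\sum_n\nu_n\Big(\sum_jx_n(j)^2\langle v_n,\phi_j\rangle^2+\rho^2\|v_n\|^2\Big).\tag{10}$$
For $j\in I_n$ we have $\|Q_n\phi_j\|\le\omega_j\le\varepsilon$. Hence
$$\sum_jx_n(j)^2\|Q_n\phi_j\|^2\le\varepsilon^2+\tau^2.\tag{11}$$

Let $V=C(K/N)\big[(\varepsilon^2+\tau^2)\lambda+d\rho^2\big]$. We claim that, except with probability $4e^{-2\lambda}$,
$$|a|\le\tfrac1{20},\qquad|\langle z,\xi\rangle|\le\sqrt{qV},\qquad\|\xi\|^2\le V.\tag{12}$$
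The first bound follows from (10) with $v_n=\psi_k$ and from (5). For the second, take $v_n=Q_nz$ and use $|\langle Q_nz,\phi_j\rangle|\le\|Q_nz\|\|Q_n\phi_j\|$, together with (11) and $\lambda\le d$.

For the third bound, split $\xi$ into its coefficient part and its noise part. The coefficient part is bounded by inequality (T1) of Appendix B, using (8) and (11). Every unit marginal of the noise part is subgaussian with variance proxy $C\rho^2K/N$. A union bound over a $1/2$-net of the sphere of size $5^d$ bounds its squared norm by $C\rho^2(d+\lambda)K/N$. This proves (12).

By (5), $V\le C\beta/C_0$. We may therefore assume $13V\le\kappa\beta$.

*Step 3: decrease of the error.* Put $t=\alpha/(\alpha+a)\in[0.9,1.1]$. Then $\phi_k-tu/T=z-t(\bar Qz+\xi)$, and (12) gives
$$\begin{aligned}\|\phi_k-tu/T\|^2&\le\omega_k^2-2tq+2t\sqrt{qV}+t^2(\sqrt q+\sqrt V)^2\\&\le\omega_k^2-0.99\,q+4.62\sqrt{qV}+1.21\,V\\&\le\omega_k^2-q/2+13V\\&\le\varepsilon^2-3\kappa\beta.\end{aligned}\tag{13}$$
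The last line uses (9) and $\omega_k\le\varepsilon$. By a union bound, (13) holds for all $k$ except with probability $5Ke^{-2\lambda}\le\eta/2$.

*Step 4: bad signals.* We now drop the conditioning. By Lemma B.2 and Markov's inequality, at most $N\varepsilon/(dK)^2$ signals are bad, except with probability $\eta/4+(dK)^2e^{-3\lambda}\le\eta/2$.

Good signals contribute equally to $\bar\psi_k$ and to $u$. Any signal contributes at most $\sqrt{B+1}$ in norm to either sum. Indeed, $\|y\|\le\sqrt{B+1}$, and $Q(\Psi_J)+P(\psi_k)$ is an orthogonal projection whenever $k\in J$. By (8), (6) and $\beta/\varepsilon\ge\varepsilon/(2S)$,
$$\frac tT\|\bar\psi_k-u\|\le\frac{C\varepsilon\sqrt B}{\sqrt S\,d^{3/2}K}\le\frac{\kappa\beta}{2\varepsilon}\le\varepsilon.$$
Together with (13), this gives
$$\|\phi_k-t\bar\psi_k/T\|^2\le\varepsilon^2-3\kappa\beta+\tfrac32\kappa\beta<1.$$
So $\bar\psi_k\ne0$, and (7) follows.

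*Step 5: iteration.* Set $s_0=\varepsilon_0^2$ and
$$s_{i+1}=\max\Big\{\frac{\tilde\varepsilon^2}4,\ s_i-\frac{\kappa s_i}{1+Ss_i}\Big\}.$$
Each iteration uses new signals and a new embedding. By (7), the $i$-th iterate therefore has $\omega^2\le s_i$ for all $i\le L$, except with probability $L\eta$.

The function $s\mapsto Ss+\log s$ is concave, with derivative $(1+Ss)/s$. It thus decreases by at least $\kappa$ in every step with $s_{i+1}>\tilde\varepsilon^2/4$. Hence $s_L=\tilde\varepsilon^2/4$ once $L\ge1+\kappa^{-1}\big(S\varepsilon_0^2+2\log(1/\tilde\varepsilon)\big)$. Since $\operatorname{dist}\le\sqrt2\,\omega$, the theorem follows. ∎

*Proof of Theorem 3.1.* Apply Theorem A.1 with $D=1$ and $\tau=0$. Under the stated assumptions, $\lambda\asymp\ell\asymp\log K$, $B/K+\rho^2\asymp1/d$ and $\Lambda\asymp\log(K/(S\log K))$. ∎

## Appendix B: Technicalities

Besides scalar Hoeffding, Chernoff and $\chi^2$ bounds, we use four known results.

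**(T1)** [12, Theorem 3.5] For vectors $v_i$ in a Hilbert space and independent uniform signs $\sigma_i$,
$$\mathbb P\Big(\Big\|\sum_i\sigma_iv_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_i\|v_i\|^2}\Big).$$

**(T2)** [7] Let $(X_j)$ be a uniformly random permutation of fixed real numbers. If the functions $f_j$ are non-negative and non-decreasing, then $\mathbb E\prod_jf_j(X_j)\le\prod_j\mathbb Ef_j(X_j)$.

**(T3)** [18, Theorem 2.2] Let $X_1,\dots,X_s$ be sampled uniformly without replacement from a finite family of positive semidefinite $n\times n$ matrices of norm at most $R$. If $s\|\mathbb EX_1\|\le v\le t$, then $\mathbb P(\|\sum_iX_i\|\ge t)\le n(ev/t)^{t/R}$.

**(T4)** [4, Theorem 3.1] Let $X$ have $K'$ unit-norm columns and coherence at most $1/(8\log K')$. Let $J$ be a uniformly random set of $n\le K'/(32e^2\|X\|^2\log K')$ indices. Then $\|X_J^*X_J-\mathbb I\|\le1/2$, except with probability $216/K'$.

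### B.1 Compressed Thresholding

The third bound in the next lemma is of Kearns–Saul type [8].

**Lemma B.1 (Sums over a random support).** *For $h\in\mathbb R^K$ and $u>0$, we have $\mathbb P(|\langle h,x\rangle|\ge uD/\sqrt S)\le2e^{-E}$, where $E$ is any of*
$$\text{(i) }\frac{u^2}{2S\|h\|_\infty^2},\qquad\text{(ii) }\min\Big\{\frac{u^2K}{4S\|h\|^2},\frac u{2\|h\|_\infty}\Big\},\qquad\text{(iii) }\frac{u^2\log(K/S)}{4\|h\|^2}.$$

*Proof.* Bound (i) is Hoeffding's inequality for the signs, since $\|x\|=1$ and $D\ge1$.

For the other two, condition on $c$ and put $p=S/K$. The variables $X_j=\sqrt S|x(j)|/D$ lie in $[0,1]$ and satisfy $\mathbb EX_j^2\le p$. By (T2) and the power series of $\cosh$,
$$\mathbb E\,e^{t\sqrt S\langle h,x\rangle/D}=\mathbb E\prod_j\cosh(th_jX_j)\le\prod_j\big[1+p(\cosh(th_j)-1)\big].$$
For $|t|\le1/\|h\|_\infty$ the product is at most $\exp(pt^2\|h\|^2)$. Optimizing over $t$ gives (ii).

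Now let $a=\log(1/p)$. Since $pa^i\le i!\le(2i)!/i!$, a comparison of power series gives $1+p(\cosh s-1)\le e^{s^2/a}$ for all real $s$. So the product is at most $\exp(t^2\|h\|^2/a)$ for all $t$, which gives (iii). ∎

**Lemma B.2 (Bad signals are rare).** *Under the assumptions of Theorem A.1, let $\omega(\Psi)\le\varepsilon$ with $\tilde\varepsilon/2\le\varepsilon\le\varepsilon_0$. There is an event $\mathcal G$, determined by $\Gamma$, such that*
$$\mathbb P(\mathcal G^c)\le\eta/4,\qquad\mathbb P(\mathcal G\cap\{y\text{ is bad}\})\le\varepsilon e^{-3\lambda}.$$

*Proof.* Put $v=\Phi x+r$ and $\Delta=\Gamma^*\Gamma-\mathbb I$. Then
$$\langle\psi_k,v\rangle=x(k)+Z_1+Z_2+Z_3,\qquad\langle\Gamma\psi_k,\Gamma v\rangle=\langle\psi_k,v\rangle+Z_4,$$
where
$$Z_1=\sum_{j\ne k}x(j)\langle\phi_k,\phi_j\rangle,\quad Z_2=\langle\psi_k,r\rangle,\quad Z_3=\langle\Phi^*(\psi_k-\phi_k),x\rangle,\quad Z_4=\langle\Delta\psi_k,v\rangle.$$
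Call $Z_i$ *large* if $|Z_i|\ge1/(8D\sqrt S)$. By (2), a regular signal is good if no $Z_i$ is large for any $k$. A signal is irregular with probability at most $2e^{-d/32}\le e^{-6\ell}$, and $e^{-6\ell}\le\varepsilon e^{-6\lambda}$. By a union bound over $k$, it suffices to show that each $Z_i$ is large, on $\mathcal G$, with probability at most $C\varepsilon e^{-6\lambda}$.

*The terms $Z_1$ and $Z_2$.* We have $Z_1=\langle h,x\rangle$, where by (3)
$$\|h\|^2\le\frac{CK}{C_0S\ell},\qquad\|h\|_\infty^2\le\frac C{C_0\ell\min\{S,\ell\}}.\tag{14}$$
Apply Lemma B.1(i) if $S\le\ell$, and Lemma B.1(ii) otherwise. In both cases the exponent is at least $\sqrt{C_0}\,\ell/C\ge6\ell$. The term $Z_2$ is Gaussian with variance $\rho^2\le1/(C_0S\ell)$, so it obeys the same bound.

*The term $Z_3$.* Here $\|h\|^2\le2B\varepsilon^2$. Lemma B.1(iii) gives an exponent $E\ge\Lambda/(CB\varepsilon^2)$. Thus $E\ge C_0\lambda/C$ by (3), and also $E\ge1/(CB\varepsilon^2)$. Since $B\le e^\lambda$,
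$$e^{-E}\le(2/E)\,e^{-E/2}\le CB\varepsilon^2e^{-C_0\lambda/C}\le\varepsilon e^{-6\lambda}.$$

*The term $Z_4$, Fourier case.* If $m=d$, then $\Delta=0$. Otherwise we use the flattening argument of [2]. Fix a unit vector $w\in\mathbb C^d$. The entries of $U$ have modulus at most $\sqrt{2/d}$. By Hoeffding's inequality, $d\|U\Pi w\|_\infty^2\le C\lambda$ except with probability $e^{-4\lambda}$. In that case $\|\Gamma w\|^2$ is the mean of $m$ samples, drawn without replacement, from numbers in $[0,C\lambda]$ with average one. Chernoff's inequality gives, for $m\ge C\lambda^2$,
$$\mathbb P\Big(\big|\|\Gamma w\|^2-1\big|>C\lambda/\sqrt m\Big)\le2e^{-4\lambda}.\tag{15}$$

Let $\mathcal G$ be the event that no such deviation occurs for the normalized versions of $\psi_k$, $\psi_k\pm\phi_j$ and $\psi_k\pm\mathrm i\phi_j$, omitting zero vectors. Then $\mathbb P(\mathcal G^c)\le10K^2e^{-4\lambda}\le\eta/4$. On $\mathcal G$, polarization and $\|\Gamma\|=\sqrt{d/m}$ give
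$$|\langle\Delta\psi_k,\phi_j\rangle|\le C\lambda/\sqrt m,\qquad\|\Delta\psi_k\|\le\|\Gamma\|\|\Gamma\psi_k\|+1\le3\sqrt{d/m}.$$
Hence $h=\Phi^*\Delta\psi_k$ has $\|h\|^2\le9Bd/m$, and by (4) it satisfies (14). The variance of $\langle\Delta\psi_k,r\rangle$ is at most $9d\rho^2/m\le9/(C_0S\ell)$. For fixed $\Gamma\in\mathcal G$, the real and imaginary parts of $Z_4$ can therefore be treated like $Z_1+Z_2$.

*The term $Z_4$, Gaussian case.* Let $\mathcal G$ be the sure event. Following [13], we fix a regular signal and use the randomness of $\Gamma$. The $\chi^2$ bound and polarization give
$$\mathbb P(|Z_4|>t\|v\|)\le4e^{-mt^2/8},\qquad0<t<1.$$
Since $\|v\|^2\le4(B+d\rho^2)$, we take $t^{-1}=17D\sqrt{S(B+d\rho^2)}$. By (4), the probability is at most $4e^{-6\ell}$. ∎

### B.2 Random Subdictionaries of a Perturbed Dictionary

The next lemma makes no assumption on the operator norm of the perturbation. Its proof combines a diagonal rescaling, as in the Schur test, with a damping of the large singular values.

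**Lemma B.3 (Weighted lower bound).** *Let $G\in\mathbb R^{n\times n}$ have columns of norm at most $\delta$, let $\theta\ge\delta>0$, and let $1\le s\le n/7$. There are weights $w_j\ge1$ with*
$$\sum_j(w_j-1)\le n\delta^2/\theta^2$$
*and the following property. Except with probability $n(7s/n)^{1/(74\theta^2)}$, a uniformly random set $I$ of $s$ indices satisfies*
$$\|(\mathbb I+G)a\|^2\ge\frac14\sum_{j\in I}\frac{a_j^2}{w_j}\qquad\text{for all }a\text{ supported on }I.$$

*Proof.* Define the weights by
$$w_j=1+\frac1{2\theta^2}\sum_iG_{ji}^2w_i.\tag{16}$$
The non-negative matrix $(G_{ji}^2/(2\theta^2))$ has column sums at most $\delta^2/(2\theta^2)\le1/2$. Its Neumann series therefore solves (16), with $w_j\ge1$ and $\sum_jw_j\le2n$. Summing (16) over $j$ gives $\sum_j(w_j-1)\le n\delta^2/\theta^2$.

Put $W=\operatorname{diag}(w)$ and $F=W^{-1/2}GW^{1/2}$. By (16), the rows of $F$ are short:
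$$(FF^*)_{jj}=\frac1{w_j}\sum_iG_{ji}^2w_i\le2\theta^2.$$
Let $T=(\mathbb I+16FF^*)^{-1/2}$ and $A=\mathbb I-T^2$. The spectral theorem gives
$$\|T\|\le1,\qquad\|TF\|\le\tfrac14,\qquad0\preceq A\preceq\mathbb I,\qquad A\preceq16FF^*.$$

The matrices $A^{1/2}e_je_j^*A^{1/2}$ have norm $A_{jj}\le32\theta^2$, and their average is $A/n$. The norm of their sum over $j\in I$ equals the norm of the principal submatrix $A_{I,I}$. By (T3),
$$\mathbb P\big(\|A_{I,I}\|\ge\tfrac7{16}\big)\le n\Big(\frac{16es}{7n}\Big)^{7/(512\theta^2)}\le n\Big(\frac{7s}n\Big)^{1/(74\theta^2)}.$$

Outside this event, every $b$ supported on $I$ satisfies $\|Tb\|^2=\|b\|^2-b^*Ab\ge\frac9{16}\|b\|^2$. Take $b=W^{-1/2}a$. Since $\|TW^{-1/2}\|\le1$,
$$\|(\mathbb I+G)a\|\ge\|TW^{-1/2}(\mathbb I+G)a\|=\|Tb+TFb\|\ge\tfrac34\|b\|-\tfrac14\|b\|=\tfrac12\|b\|.\qquad∎$$

We can now bound the residual from below. The form of the bound resembles the formulas of [6] for expected projections under subgaussian sketches, which we do not use.

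**Lemma B.4 (Size of the residual).** *Assume (3) and $\omega(\Psi)\le\varepsilon\le\varepsilon_0$. Fix $k$, and let $I$ be uniform among the sets of size $S$ containing $k$. With probability at least $1/2$,*
$$\|Q(\Psi_I)\phi_k\|^2\ge\frac{\omega_k^2}{C(1+S\varepsilon^2)}.$$

*Proof.* We may assume $\omega_k>0$ and $S\ge2$. Put
$$I'=I\setminus\{k\},\qquad\hat z=Q(\psi_k)\phi_k/\omega_k,\qquad g=\Psi^*\hat z.$$
Let $P_0$ be the projection onto the plane spanned by $\psi_k$ and $\hat z$, which contains $\phi_k$, and let $Q_0=\mathbb I-P_0$. We have
$$g_j^2\le2\|P_0\phi_j\|^2+4\varepsilon^2,\qquad\sum_j\|P_0\phi_j\|^2\le2B.\tag{17}$$

We claim that with probability at least $1/2$ there are weights $w_j>0$ such that, for all $a$ supported on $I'$,
$$\|Q_0\Psi a\|^2\ge\frac1{16}\sum_{j\in I'}\frac{a_j^2}{w_j},\qquad R:=\sum_{j\in I'}w_jg_j^2\le C(1+S\varepsilon^2).\tag{18}$$

The claim implies the lemma. Write $v=Q(\Psi_I)\phi_k=\phi_k-b\psi_k-\Psi a$, with $a$ supported on $I'$. Then $\langle v,\hat z\rangle=\omega_k-\langle g,a\rangle$ and $Q_0v=-Q_0\Psi a$. By (18) and the Cauchy–Schwarz inequality,
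$$\omega_k\le|\langle v,\hat z\rangle|+4\sqrt R\,\|Q_0v\|\le\sqrt{1+16R}\,\|v\|.$$
It remains to prove the claim.

*Case $S\ge\log K$.* By (3), $\mu\le1/(\sqrt{C_0}\log K)$. Let $n=\lfloor K/(500B\log K)\rfloor$. By (6),
$$n\ge Se^\Lambda/1000\ge7Se^{\Lambda/2}.$$
We generate $I'$ in two stages. First draw a uniform set $J$ of $n$ indices different from $k$. Then draw $I'$ uniformly inside $J$.

Apply (T4) to the dictionary without $\phi_k$, and apply Markov's inequality using (17). With probability at least $0.9$,
$$\|\Phi_J^*\Phi_J-\mathbb I\|\le\frac12,\qquad\|P_0\Phi_J\|_F^2\le\frac1{4\log K}.\tag{19}$$
Fix such a $J$. The smallest singular value of $Y=Q_0\Phi_J$ is at least $1/2$, so its pseudo-inverse satisfies $\|Y^\dagger\|\le2$. Hence
$$Y^\dagger Q_0\Psi_J=\mathbb I+G,\qquad G=Y^\dagger Q_0(\Psi_J-\Phi_J),$$
and the columns of $G$ have norm at most $3\varepsilon$.

Apply Lemma B.3 with $\delta=3\varepsilon$, $s=S-1$ and $\theta^2=\Lambda/(296\log K)$. We have $\delta\le\theta$ by (3). The failure probability is at most
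$$n\exp\Big(-\frac\Lambda{148\,\theta^2}\Big)=\frac n{K^2}\le\frac1K.$$
Since $\|Y^\dagger\|\le2$, the lemma gives the first inequality in (18).

By (17) and (19), we have $\sum_{j\in J}g_j^2\le1+4n\varepsilon^2$ and $\max_{j\in J}g_j^2\le C\theta^2$. The weights depend on $J$ but not on $I'$. Therefore
$$\mathbb E[R\mid J]\le\frac Sn\Big(\sum_{j\in J}g_j^2+C\theta^2\sum_{j\in J}(w_j-1)\Big)\le1+CS\varepsilon^2.$$
By Markov's inequality, the second inequality in (18) holds with conditional probability at least $0.9$. This proves the claim in the first case.

*Case $S<\log K$.* Now $S^2B/K\le1/C_0$, and we take $w_j=1$. Consider the off-diagonal part of $\Phi_{I'}^*\Phi_{I'}$, the off-diagonal part of $\Phi_{I'}^*\Psi_{I'}$, and the matrix $\Phi_{I'}^*P_0\Psi_{I'}$. The first two have expected squared Frobenius norm at most $S^2B/(K-2)$. The squared norm of the third is at most $S\|P_0\Phi_{I'}\|_F^2$, which has expectation at most $2S^2B/(K-1)$.

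With probability at least $0.9$, all three matrices therefore have norm at most $0.1$. Since $\langle\phi_j,\psi_j\rangle\ge0.9$, every $a$ supported on $I'$ then satisfies
$$\|Q_0\Psi a\|\ge\frac{\|\Phi_{I'}^*Q_0\Psi a\|}{\|\Phi_{I'}\|}\ge\frac{0.7}{\sqrt{1.1}}\|a\|.$$
Finally, $\mathbb ER\le1+4S\varepsilon^2$ by (17), and Markov's inequality completes the proof of (18). ∎

## Appendix C: Proofs of the Lower Bounds

In this appendix $C$ denotes absolute constants, and $C_1$ is chosen last.

*Proof of Theorem 4.1.* Put $p=S/K$. Let $\mathcal R\subseteq\mathbb R^d$ be spanned by the real and imaginary parts of the rows of $\Gamma$, and let $P_{\mathcal R}$ be the projection onto it. Then $\dim\mathcal R\le2m$, and $\hat I$ is a function of $P_{\mathcal R}(\Phi x+r)$.

*Step 1: the embedding captures little of each atom.* With probability at least $0.99$,
$$\|P_{\mathcal R}\phi_j\|^2\le\frac M{8d}\qquad\text{for all }j.\tag{20}$$
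Adding rows only enlarges $\mathcal R$, so it suffices to check this for $m=\lfloor M/32\rfloor$. In the Fourier case, $\|P_{\mathcal R}\phi_j\|^2\le2(m/d)\|\Gamma\phi_j\|^2$, where the factor two accounts for conjugate frequencies. By (15) with $\lambda=\log(dK)$, we have $\|\Gamma\phi_j\|^2\le2$ for all $j$ with the required probability. In the Gaussian case $\mathcal R$ is a uniformly random subspace, so $\|P_{\mathcal R}\phi_j\|^2\le4m/d$ except with probability $Ce^{-m/C}$. A union bound gives (20).

Fix $\Gamma$ satisfying (20). Since $|\hat I|=S$, there is an index $k$ for which the event $\mathcal A=\{k\in\hat I\}$ has probability $s\le p$. If $s=0$, then $\bar\psi_k=0$ almost surely. So assume $s>0$.

*Step 2: the selection depends weakly on the support.* We show that for every $j$,
$$\mathbb P(\mathcal A\mid j\in I)\le\sqrt s\,p^{-1/4}.\tag{21}$$
Draw $x'$ from the model. If $x'(j)\ne0$, set $x=x'$. Otherwise obtain $x$ by moving a uniformly chosen non-zero entry of $x'$ to position $j$. Then $x$ has the law of the coefficients conditioned on $j\in I$.

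By (20), the shift $b=P_{\mathcal R}\Phi(x-x')$ satisfies $d\|b\|^2\le\frac12\log(1/p)$. The likelihood ratio between the two corresponding Gaussian laws on $\mathcal R$ has second moment $e^{d\|b\|^2}\le p^{-1/2}$. By the Cauchy–Schwarz inequality,
$$\mathbb P(\mathcal A\mid x)\le p^{-1/4}\,\mathbb P(\mathcal A\mid x')^{1/2}.$$
Averaging and Jensen's inequality give (21).

*Step 3: the component of $\bar\psi_k$ along $\psi_k$ is small.* Split $\Phi^*\psi_k=h'+h''$, where $h'$ contains the entries of modulus greater than $p^{1/6}$. Then $\|h'\|_1\le Bp^{-1/6}$, and (21) gives
$$\mathbb E\,1_{\mathcal A}\sqrt S\,|\langle h',x\rangle|\le\sum_j|h'_j|\,p\,\mathbb P(\mathcal A\mid j\in I)\le B\sqrt s\,p^{7/12}.$$
For the remaining terms we compute fourth moments, using $S/d\le Bp$:
$$\mathbb E(\sqrt S\langle h'',x\rangle)^4\le Bp^{4/3}+3B^2p^2,\qquad\mathbb E(\sqrt S\langle\psi_k,r\rangle)^4\le3B^2p^2.$$
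By Hölder's inequality, their contribution on $\mathcal A$ is at most $C\sqrt B\,p^{1/3}s^{3/4}\le C\sqrt{Bs}\,p^{7/12}$.

We have $\langle\psi_k,\bar\psi_k\rangle=\sum_{n:k\in\hat I_n}|\langle\psi_k,y_n\rangle|$. Markov's inequality therefore shows that, with probability at least $0.9$,
$$0\le\langle\psi_k,\bar\psi_k\rangle\le CBN\sqrt{s/S}\;p^{7/12}.\tag{22}$$

*Step 4: the orthogonal component is large.* Let $\mathcal W_n$ be the orthogonal complement of $\mathcal R+\operatorname{span}\Psi_{\hat I_n}$. Its dimension is at least $d-2m-S\ge d/2$. Let $g_n$ be the projection of $r_n$ onto $\mathcal W_n$. Given $x_n$ and $P_{\mathcal R}r_n$, the space $\mathcal W_n$ is fixed, and $g_n$ is an isotropic Gaussian vector in it, independent of $r_n-g_n$.

Condition also on all $r_n-g_n$ and $\|g_n\|$. This fixes the normalizations of the signals and all signs used in $\bar\psi_k$. Hence
$$Q(\psi_k)\bar\psi_k=v_0+\sum_{n:\,k\in\hat I_n}v_n,\qquad v_n=\pm\frac{g_n}{\sqrt{1+\|r_n\|^2}},$$
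where $v_0$ is fixed and the other $v_n$ are independent and uniform on spheres in $\mathcal W_n$.

The squared norm $X$ of this vector has mean $\|v_0\|^2+\sum_n\|v_n\|^2$. Its cross terms are uncorrelated, and $\mathbb E\langle v_n,v_{n'}\rangle^2\le(2/d)\|v_n\|^2\|v_{n'}\|^2$ for $n\ne n'$. Thus $\operatorname{Var}X\le(4/d)(\mathbb EX)^2$, and $X\ge\mathbb EX/2$ except with probability $16/d$.

Since $N\le e^{d/C_1}$, with probability at least $0.99$ all signals satisfy $\|r_n\|^2\le2$ and $\|g_n\|^2\ge1/4$. The number $N_k$ of signals with $k\in\hat I_n$ is binomial with mean $Ns$. The event $0<N_k<Ns/100$ is empty if $Ns\le100$, and otherwise has probability at most $0.01$. So with probability at least $0.9$, either $N_k=0$ or
$$\|Q(\psi_k)\bar\psi_k\|^2\ge N_k/24\ge Ns/2400.\tag{23}$$

If $N_k=0$, then $\bar\psi_k=0$. Otherwise (22) and (23) show that the tangent of the angle between $\psi_k$ and $\bar\psi_k$ is at least $p^{-1/12}\sqrt{K/N}/(CB)$. The distance is at least the sine of this angle, and $\sin\ge\min\{1,\tan\}/\sqrt2$. All the events used hold together with probability greater than $1/2$. ∎

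*Proof of Proposition 4.2.* We first study the iteration in which sample averages are replaced by expectations. Let $\mathbf 1=e_1+\dots+e_K$. We prove by induction that, for $i\le S\varepsilon_0^2/12$, the $i$-th iterate has the form $\psi_k\propto e_k+v$ with
$$v=\beta\mathbf 1+b\,e_{K+1},\qquad0\le\beta\le\frac{2i}K,\qquad b\ge0,\qquad\varepsilon_0^2-\frac{6i}S\le b^2\le\varepsilon_0^2.\tag{24}$$
This holds for $i=0$. If there is a step to take, then $S\varepsilon_0^2\ge12$, and (24) implies $\beta\le1/(4S)$, $\|v\|^2\le3/4$ and $Sb^2\ge6$.

The vectors $e_k+v$ have equal norms, and $|\langle e_k+v,y\rangle-x(k)|\le\beta\sqrt S\le1/(4\sqrt S)$. Thresholding therefore finds every support and sign, with a positive margin. The new atom is proportional to
$$P(\psi_k)e_k+\mathbb E[Q(\Psi_I)e_k\mid k\in I].$$

Put $\bar e=S^{-1}\sum_{j\in I}e_j$. The span of $\Psi_I$ is the orthogonal sum of the span of the differences $e_j-e_{j'}$, $j,j'\in I$, and the line through $\bar e+v$. Hence
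$$P(\psi_k)e_k=a(e_k+v),\qquad Q(\Psi_I)e_k=\bar e-\theta(\bar e+v),$$
where
$$a=\frac{1+\beta}{1+2\beta+\|v\|^2}\ge\frac12,\qquad0<\theta=\frac{1/S+\beta}{1/S+2\beta+\|v\|^2}\le\frac5{4Sb^2}<a.$$
Moreover,
$$\mathbb E[\bar e\mid k\in I]=\frac{K-S}{S(K-1)}e_k+\frac{S-1}{S(K-1)}\mathbf 1.$$

The new atom thus has the required form. With $A=a+(1-\theta)\frac{K-S}{S(K-1)}\in[a,a+1/S]$, its parameters are
$$b'=\frac{a-\theta}A\,b,\qquad\beta'=\frac1A\Big[(a-\theta)\beta+(1-\theta)\frac{S-1}{S(K-1)}\Big].$$
It follows that $0\le\beta'\le\beta+2/K$ and
$$0\le b^2-b'^2\le2b^2\,\frac{A-a+\theta}A\le4b^2\Big(\frac1S+\theta\Big)\le\frac6S.$$
This completes the induction.

In each of these iterates, the last coordinate of $\psi_k$ is $b/\|e_k+v\|\ge\frac23\,\varepsilon_0/\sqrt2>\varepsilon_0/3$. Near each iterate, thresholding remains exact and the projections depend continuously on $\Psi$, since every $\Psi_I$ has full column rank. The signals take only finitely many values. By the law of large numbers, the finitely many sample iterates therefore converge in probability to those above as $N\to\infty$. ∎

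## References

[1] A. Agarwal, A. Anandkumar, P. Jain, P. Netrapalli and R. Tandon. Learning sparsely used overcomplete dictionaries via alternating minimization. *COLT*, 2014. arXiv:1310.7991.

[2] N. Ailon and B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.*, 39(1):302–322, 2009.

[3] S. Arora, R. Ge, T. Ma and A. Moitra. Simple, efficient, and neural algorithms for sparse coding. *COLT*, 2015. arXiv:1503.00778.

[4] S. Chrétien and S. Darses. Invertibility of random submatrices via tail-decoupling and a matrix Chernoff inequality. *Statist. Probab. Lett.*, 82, 2012. arXiv:1103.3063.

[5] A. Christie, M. Moscoso, A. Novikov, G. Papanicolaou and C. Tsogka. Iterative atom refinement: a monotonicity principle for dictionary learning. arXiv:2609.23812, 2026.

[6] M. Dereziński, F. Liang, Z. Liao and M. W. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. *NeurIPS*, 2020.

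[7] K. Joag-Dev and F. Proschan. Negative association of random variables, with applications. *Ann. Statist.*, 11(1):286–295, 1983.

[8] M. Kearns and L. Saul. Large deviation methods for approximate probabilistic inference. *UAI*, 1998.

[9] K. G. Larsen and J. Nelson. Optimality of the Johnson–Lindenstrauss lemma. *FOCS*, 2017.

[10] A. Novikov and S. White. Dictionary learning for the almost-linear sparsity regime. *ALT*, 2023.

[11] M. C. Pali and K. Schnass. Dictionary learning – from local towards global and adaptive. arXiv:1804.07101.

[12] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22(4):1679–1706, 1994.

[13] H. Rauhut, K. Schnass and P. Vandergheynst. Compressed sensing and redundant dictionaries. *IEEE Trans. Inform. Theory*, 54(5):2210–2219, 2008.

[14] S. Ruetz and K. Schnass. Submatrices with non-uniformly selected random supports and insights into sparse approximation. arXiv:2012.02082.

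[15] S. Ruetz and K. Schnass. Convergence of alternating minimisation algorithms for dictionary learning. arXiv:2304.01768.

[16] K. Schnass. Convergence radius and sample complexity of ITKM algorithms for dictionary learning. *Appl. Comput. Harmon. Anal.*, 45(1):22–58, 2018.

[17] K. Schnass and F. Teixeira. Compressed dictionary learning. arXiv:1805.00692.

[18] J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.*, 3, 2011. arXiv:1011.1595.
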